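\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\myvec}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf On the Mode-Independent Mean Stabilization of\\ Positive Markovian Switched Systems:\\ An Exact Algorithm and Its Limits}
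\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper addresses a problem left open by Ogura and Martin: to find a static state feedback gain, independent of the mode, that makes a discrete-time Markovian switched linear system positive and stable in first mean. First we give an exact algorithm. For rational data of length $L$, with $m$ inputs and a transition matrix of rank $r$, it returns such a gain or reports that none exists in time $L^{O(rm^2)}$. This is polynomial time, in arbitrary state dimension, when $r$ and $m$ are fixed. Then we show that, under the exponential time hypothesis, the order $rm^2$ of the exponent is optimal for every $m$ and all large $r$. With one input and arbitrarily many modes the problem is $\exists\R$-complete. With arbitrarily many inputs and a fixed irreducible chain, it is a linear program if the modes are i.i.d.\ and is NP-hard otherwise. Finally we show that the same design problem for any higher integer moment is NP-hard already for one input and four i.i.d.\ modes.
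\end{abstract}

\section{Introduction}

We consider the switched linear system with input
\begin{equation}\label{eq:system}
\Sigma:\ x(k+1)=M_{\sigma_k}x(k)+B_{\sigma_k}u(k),
\end{equation}
where $x(k)\in\R^d$, $u(k)\in\R^m$, and the mode $\sigma_k$ is a Markov chain on $\{1,\dots,N\}$ with transition matrix $P=[p_{ij}]$. When the mode cannot be measured, the simplest controller is a single gain, $u(k)=Fx(k)$. Ogura and Martin \cite{OM} observed that, if all the matrices $M_i+B_iF$ are nonnegative, then first mean stability is decided by the spectral radius of one $Nd\times Nd$ matrix. They used this test to verify a gain for an example with one input and three modes, and they asked how such a gain can be found systematically.

The difficulty is that the stabilizing gains form a nonconvex set, which can be disconnected. For a positive system with one mode, a change of variables turns the design into a linear program \cite{ART}. Linear programming is also the standard tool for positive Markovian systems with an observed mode \cite{BC,ZHZ}. For a gain shared by all the modes the change of variables fails. The literature on unobserved modes, much of it in mean square, therefore offers sufficient conditions \cite{dVGG} or iterative methods \cite{DH}, and local nonsmooth optimization has been applied to related first mean problems \cite{OM2}. General quantifier elimination is exact, but its cost is exponential in $md$. To our knowledge no exact method polynomial in $d$ was known, even for one input and two modes.

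In this paper we first give such a method. We show that, if a stabilizing gain exists, then one is obtained by saturating a matrix that depends on at most $2m(r+1)$ parameters, where $r$ is the rank of $P$. This number does not involve $d$. It leads to an exact algorithm that runs in time $L^{O(rm^2)}$ on rational data of length $L$ (Theorem~\ref{thm:main}). In the single-input setting of \cite{OM} the time is at most $L^{O(N)}$. In contrast, without positivity, static output feedback and state feedback with bounded gains are NP-hard even for one mode \cite{BT,Lof}.

Then we show that the exponent is not an artifact of the method. Under the exponential time hypothesis, its order is optimal for every $m$ and all large $r$, including the quadratic dependence on $m$ (Theorem~\ref{thm:eth}). If the number of modes is unrestricted, the single-input problem is complete for the existential theory of the reals (Theorem~\ref{thm:etr}).

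Finally we examine two other ways of enlarging the tractable class. If the chain is fixed and irreducible but $m$ is unrestricted, then the problem is a linear program for i.i.d.\ modes and is NP-hard for \emph{every} other chain, however weak its memory (Theorem~\ref{thm:dichotomy}). If the first moment is replaced by a higher one, with positivity still required, then it is NP-hard for one input and four i.i.d.\ modes (Theorem~\ref{thm:moments}).

The closest earlier complexity results concern memoryless policies for partially observed Markov decision processes, which are NP-hard to optimize \cite{Lit,VLB}, and parametric Markov models, where $\exists\R$-completeness is known \cite{JKPW}. Those reductions adapt the hidden dynamics to the instance, whereas the hidden chain in Theorem~\ref{thm:dichotomy} is prescribed. We borrow several ideas. Simplifying a policy while finitely many linear statistics are kept under control appears in \cite{MR}. Enumerating the cells of a low-dimensional parameter space is standard in convex combinatorial optimization \cite{OR}. Forcing many discrete choices with one concave quadratic inequality goes back to \cite{PV,Mat}, and our use of the exponential time hypothesis follows \cite{PW}.

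The rest of the paper is arranged as follows. Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:algorithm} gives the algorithm. Sections~\ref{sec:modes}, \ref{sec:inputs}, and \ref{sec:moments} treat many modes, many inputs, and higher moments, respectively.

\subsection{Mathematical Preliminaries}

Inequalities and absolute values of vectors and matrices are entrywise. We write $\one$ for a vector of ones, $e_j$ for a standard basis vector, $\rho(\cdot)$ for the spectral radius, and $\myvec X$ for the vector of the stacked columns of $X$. A polytope is a nonempty bounded polyhedron given by rational inequalities. Running time is measured in bit operations.

\begin{lemma}\label{lem:M}
Let $T\ge0$ be a square matrix.
\begin{enumerate}
\item The following are equivalent \cite[Ch.~6]{BP}: $\rho(T)<1$; $Tx<x$ for some $x>0$; all the leading principal minors of $I-T$ are positive.
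\item Partition $T$ into $2\times2$ blocks and assume $\rho(T_{11})<1$. Then $\rho(T)<1$ if and only if $\rho\bigl(T_{22}+T_{21}(I-T_{11})^{-1}T_{12}\bigr)<1$.
\end{enumerate}
\end{lemma}

The second claim follows from the criterion with minors and the Schur complement formula. Our algorithm uses the next result from real algebraic geometry.

\begin{proposition}[{\cite{BPR}, in particular Section 4.1}]\label{prop:BPR}
Let $s$ polynomials in $\nu$ variables be given, of degree at most $D\ge2$ and with integer coefficients of length at most $b$. In time $b^{O(1)}(sD)^{O(\nu)}$ one can list the sign vectors that they realize on $\R^\nu$. Within the same bound one can compute a rational point at which all of them are positive, if there is one.
\end{proposition}

The class $\exists\R$ consists of the problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP. The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. The lower bounds start from the following facts.

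\begin{proposition}\label{prop:hard}
\
\begin{enumerate}
\item Under ETH there is $\epsilon_0>0$ such that Subset Sum with $n$ positive integers of $O(n)$ bits cannot be decided in time $O(2^{\epsilon_0n})$. This follows from the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT.
\item It is $\exists\R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple \cite{Mnev,Matousek}.
\item It is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than $9/10$ of the clauses \cite{Has}.
\end{enumerate}
\end{proposition}

\section{Mean Stabilization of Positive Systems}\label{sec:problem}

This section states the design problem and recalls the case that linear programming solves. From now on $P$, $M_i$, and $B_i$ are rational, $L$ is the total length of their entries, and $r$ is the rank of $P$.

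\begin{definition}
Let $F\in\R^{m\times d}$ and put $u(k)=Fx(k)$ in \eqref{eq:system}.
\begin{enumerate}
\item $F$ is \emph{admissible} if $M_i+B_iF\ge0$ for every $i$.
\item The closed loop is \emph{$p$th mean stable} if there are $C>0$ and $\gamma\in(0,1)$ such that $E[\norm{x(k)}^p]\le C\gamma^k\norm{x(0)}^p$ for all $k$, $x(0)$, and $\sigma_0$.
\item $F$ is \emph{stabilizing} if it is admissible and the closed loop is first mean stable. We call $\Sigma$ \emph{stabilizable} if it has a stabilizing gain.
\end{enumerate}
\end{definition}

Admissibility restricts each column $f_j$ of $F$ separately. The set of admissible gains is $\mathcal K=K_1\times\dots\times K_d$, where
\[
K_j=\{f\in\R^m: M_ie_j+B_if\ge0,\ i=1,\dots,N\}.
\]
Define
\[
T(F)=(P^\top\otimes I_d)\diag(M_1+B_1F,\dots,M_N+B_NF),\qquad
\rho^*=\inf_{F\in\mathcal K}\rho(T(F)).
\]

\begin{proposition}[\cite{OM}]\label{prop:test}
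An admissible gain $F$ is stabilizing if and only if $\rho(T(F))<1$.
\end{proposition}

\begin{proof}
By the Markov property, $T(F)$ maps the stacked vectors $E[x(k)1_{\{\sigma_k=i\}}]$ to their values at time $k+1$. Hence $E[\norm{x(k)}_1]=\one^\top T(F)^k(e_{\sigma_0}\otimes x(0))$ when $x(0)\ge0$. Nonnegative vectors span $\R^d$, so first mean stability is equivalent to the exponential decay of all the column sums of $T(F)^k$.
\end{proof}

For i.i.d.\ modes the change of variables of \cite{ART} applies.

\begin{proposition}\label{prop:LP}
If $r=1$, then stabilizability is equivalent to the feasibility of a linear program of polynomial size.
\end{proposition}

\begin{proof}
All the rows of $P$ are equal, so $\rho(T(F))=\rho(\bar M+\bar BF)$ with $\bar M=\sum_ip_{1i}M_i$ and $\bar B=\sum_ip_{1i}B_i$. By Lemma~\ref{lem:M} and scaling, the stabilizing gains are those with columns $f_j=y_j/\xi_j$, where
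\[
\xi\ge\one,\qquad \bar M\xi+\bar B\sum_jy_j\le\xi-\one,\qquad \xi_jM_ie_j+B_iy_j\ge0\quad\text{for all }i,j.\qedhere
\]
\end{proof}

\begin{example}
Let $d=m=1$ and let two modes alternate, with $M_1=M_2=2$ and $B_1=-B_2=1$. Then $\mathcal K=[-2,2]$ and $\rho(T(F))^2=4-F^2$ on $\mathcal K$. The stabilizing gains form the disconnected set $\sqrt3<|F|\le2$.
\end{example}

The next lemma shows that positivity can express arbitrary polytopic constraints on the columns.

\begin{lemma}\label{lem:free}
Given $\Sigma$ and polytopes $Q_1,\dots,Q_d\subset\R^m$, one can construct in polynomial time a system with the same $P$ and $m$ whose admissible gains are exactly the matrices $[F\ \ 0]$ with $F\in\mathcal K$ and $f_j\in Q_j$ for all $j$. The spectral radius associated with $[F\ \ 0]$ is $\rho(T(F))$.
\end{lemma}

\begin{proof}
Let the rows of $H$ be those of $I_m$ and $-I_m$ together with the normals of all the given inequalities. By linear programming we find $h_j$ with $Q_j=\{f:Hf\le h_j\}$. Take
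\[
\tilde M_i=\begin{bmatrix}M_i&0\\ [h_1\ \cdots\ h_d]&0\end{bmatrix},\qquad
\tilde B_i=\begin{bmatrix}B_i\\-H\end{bmatrix}.
\]
For a gain $[F\ \ F']$, the lower right block of the closed loop is nonnegative if and only if $F'=0$. The lower left block is nonnegative if and only if $f_j\in Q_j$ for all $j$. When $F'=0$ the new columns vanish, so they contribute only zero eigenvalues.
\end{proof}

\section{Exact Design Algorithm}\label{sec:algorithm}

We now answer the question of \cite{OM}.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, in time $L^{O(rm^2)}$, decides whether $\Sigma$ is stabilizable and, if it is, returns a rational stabilizing gain. The implied constant is absolute.
\end{theorem}

Two consequences are immediate.

\begin{corollary}
If $\mathcal K\ne\emptyset$ and $0<\epsilon<1$, then an admissible gain with $\rho(T(F))\le\rho^*+\epsilon$ can be computed in time $(L+\log(1/\epsilon))^{O(rm^2)}$.
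\end{corollary}

\begin{proof}
Dividing all $M_i$ and $B_i$ by $\gamma>0$ preserves $\mathcal K$ and divides $T(F)$ by $\gamma$. Linear programming gives an admissible gain of polynomial length, and hence an upper bound on $\rho^*$. Bisect on $\gamma$.
\end{proof}

\begin{corollary}\label{cor:two}
Stabilizability is decidable in polynomial time when any two of $N$, $m$, and $d$ are fixed.
\end{corollary}

\begin{proof}
For fixed $N$ and $m$ use $r\le N$. For fixed $N$ and $d$, keep only a basis of the columns of $[B_1^\top\ \cdots\ B_N^\top]^\top$, so that $m\le Nd$. For fixed $m$ and $d$, apply Proposition~\ref{prop:BPR} to the entries of $M_i+B_iF$ and the leading principal minors of $I-T(F)$.
\end{proof}

Theorems~\ref{thm:etr} and \ref{thm:dichotomy} will show that fixing only one of the three is not enough.

The proof of Theorem~\ref{thm:main} rests on a formula for the gain. Let $W$ be the span of $\one^\top$ and the rows of $P$, and let $\mathcal W$ be the space of $m\times N$ matrices with rows in $W$. Thus $\dim\mathcal W\le m(r+1)$. Let $\mathcal A$ be the affine space of pairs $X=[x_1\ \cdots\ x_N]\in\R^{d\times N}$ and $U=[u_1\ \cdots\ u_N]\in\mathcal W$ that satisfy
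\begin{equation}\label{eq:A}
X=\begin{bmatrix}M_1x_1+B_1u_1&\cdots&M_Nx_N+B_Nu_N\end{bmatrix}P+\one\one^\top.
\end{equation}
This space is defined by the open-loop data alone. Let $\Pi$ be the nearest point projection onto $\mathcal K$ in the Frobenius norm. It projects the $j$th column onto $K_j$. For $m=1$ it simply saturates each entry at the ends of an interval.

\begin{proposition}\label{prop:formula}
If $\Sigma$ is stabilizable, then $\mathcal A$ is nonempty and $\dim\mathcal A\le m(r+1)$. Moreover there are $(X,U)\in\mathcal A$ and $S\in\mathcal W$ such that
\begin{equation}\label{eq:formula}
F=\Pi(SX^\top)
\end{equation}
is stabilizing.
\end{proposition}

\begin{proof}
By \eqref{eq:A} the rows of $X$ always lie in $W$. If $U=FX$, then \eqref{eq:A} reads
\begin{equation}\label{eq:vec}
\myvec X=T(F)\myvec X+\one.
\end{equation}
Let $F_0$ be stabilizing. The affine map $(X,U)\mapsto U-F_0X$ sends $\mathcal A$ into $\mathcal W$. If two points have the same image, then their difference satisfies $\Delta U=F_0\Delta X$ and $\myvec\Delta X=T(F_0)\myvec\Delta X$. It is therefore zero. This proves the bound on the dimension.

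Now define $X$ by $\myvec X=\sum_{k\ge0}T(F_0)^k\one>0$, and let $U=F_0X$. Then $(X,U)\in\mathcal A$. Consider the nonempty polyhedron
\[
\mathcal F=\{F\in\mathcal K:FX=U\}.
\]
Every $F\in\mathcal F$ satisfies $T(F)\ge0$ and \eqref{eq:vec}, so it is stabilizing by Lemma~\ref{lem:M}. Let $F$ be the point of $\mathcal F$ of least Frobenius norm. The constraints are polyhedral, so a Lagrange multiplier exists: for some $S\in\R^{m\times N}$, the matrix $SX^\top-F$ lies in the normal cone of $\mathcal K$ at $F$. This is \eqref{eq:formula}. Finally, projecting the rows of $S$ orthogonally onto $W$ does not change $SX^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mathcal K$ or $\mathcal A$ is empty, or if $\dim\mathcal A>m(r+1)$, we answer no. Otherwise we compute a rational affine parametrization of $\mathcal A\times\mathcal W$ by $\theta\in\R^\nu$, where $\nu\le2m(r+1)$. Then \eqref{eq:formula} defines a continuous map $\theta\mapsto F(\theta)\in\mathcal K$. By Proposition~\ref{prop:formula}, $\Sigma$ is stabilizable if and only if the open set
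\[
\Theta=\{\theta:\rho(T(F(\theta)))<1\}
\]
is nonempty.

Let us describe $F(\theta)$ piecewise. Write $K_j=\{f:Hf\le h_j\}$, where $H$ has $Nd$ rows. Let $J$ index a possibly empty set of linearly independent rows, so that $|J|\le m$. For $g\in\R^m$ the equations
\[
H_Jf=(h_j)_J,\qquad g-f=H_J^\top\lambda
\]
have a unique solution $(f_{j,J}(g),\lambda_{j,J}(g))$, which is affine in $g$. The projection of $g$ onto $K_j$ equals $f_{j,J}(g)$ whenever
\begin{equation}\label{eq:valid}
h_j-Hf_{j,J}(g)\ge0,\qquad\lambda_{j,J}(g)\ge0.
\end{equation}
By the optimality conditions and Carath\'eodory's theorem for cones, every $g$ satisfies \eqref{eq:valid} for some $J$.

Substitute the $j$th column of $SX^\top$ for $g$ in \eqref{eq:valid}, for all $j$ and $J$, and discard the resulting polynomials in $\theta$ that vanish identically. We obtain a family $\mathcal P$ of at most $d(Nd+1)^m(Nd+m)=L^{O(m)}$ polynomials. They have degree at most two and coefficients of length $L^{O(1)}$. By Proposition~\ref{prop:BPR} we can list the sign vectors of $\mathcal P$ in time $L^{O(m\nu)}$.

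Consider a listed sign vector without zeros. For each $j$ it determines a set $J$ for which \eqref{eq:valid} holds. On the region with these signs, $F(\theta)$ is therefore a known matrix of polynomials of degree at most two. The leading principal minors of $I-T(F(\theta))$ are then polynomials of degree at most $2Nd$, and interpolation computes them in time $L^{O(\nu)}$. By Lemma~\ref{lem:M}, the part of $\Theta$ in this region is defined by the strict sign conditions on $\mathcal P$ and the positivity of the minors. In time $L^{O(m\nu)}$, Proposition~\ref{prop:BPR} shows that this part is empty or finds a rational point $\theta$ in it. In the latter case $F(\theta)$ is a rational stabilizing gain.

A nonempty open set contains a point at which no member of $\mathcal P$ vanishes. Hence $\Theta$ is empty if all these tests fail. The total time is $L^{O(m\nu)}=L^{O(rm^2)}$.
\end{proof}

\begin{remark}
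The chain need not be irreducible. The case $P=I$ is the simultaneous positive stabilization of $N$ plants. Further linear inequalities can be added to each $K_j$ without changing the proof, which covers bounded gains and unmeasured state coordinates. If the modes are partitioned into $c$ clusters and the controller sees the cluster, we give each cluster its own block of inputs and replace $m$ by $cm$.
\end{remark}

\section{Systems with Many Modes}\label{sec:modes}

This section shows that the dependence on $r$ and $m$ in Theorem~\ref{thm:main} is needed. The \emph{cyclic chain} moves deterministically from $i$ to $i+1$ modulo $N$. It has $r=N$.

\begin{theorem}\label{thm:eth}
Assume ETH. There are $c>0$ and $N_0$ such that, for every $m\ge1$ and $N\ge N_0$, the stabilizability of systems with $m$ inputs and the cyclic chain on $N$ modes cannot be decided in time $O(L^{cNm^2})$.
\end{theorem}

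\begin{theorem}\label{thm:etr}
Deciding stabilizability is $\exists\R$-complete. It remains so if $m=1$ while $N$ and $d$ are unrestricted, and also if $d=1$ while $N$ and $m$ are unrestricted.
\end{theorem}

Both proofs encode quadratic inequalities in a closed loop. Let $\mathcal Q$ be the set of matrices with $m$ rows whose columns lie in given polytopes, and let $\Omega$ be the entrywise maximum of $|F|$ over $\mathcal Q$. A \emph{diagonal form of width $\ell$} is an expression
\[
\Lambda(F)=D+\sum_{i=1}^{\ell}E_iFC_i
\]
with rational coefficient matrices, in which $D$ and all $|E_i|\,\Omega\,|C_i|$ are diagonal. Its values on $\mathcal Q$ are diagonal matrices.

\begin{lemma}\label{lem:realize}
Let $\Lambda_1,\Lambda_2,\Lambda_3$ be diagonal forms of the same size and of width $\ell$, and let $N\ge10\ell+2$. In time polynomial in the data and $N$, one can construct a system with $m$ inputs and the cyclic chain on $N$ modes that is stabilizable if and only if, for some $F\in\mathcal Q$, every diagonal entry of $\Lambda_1(F)\Lambda_2(F)+\Lambda_3(F)$ is negative.
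\end{lemma}

\begin{proof}
For constants $c,\kappa>0$ define
\begin{equation}\label{eq:G}
G(F)=\begin{bmatrix}
I+\kappa^{-1}(\Lambda_3-c\Lambda_1-c\Lambda_2-c^2I)&\kappa^{-1}(\Lambda_1+cI)\\
\Lambda_2+cI&0
\end{bmatrix}.
\end{equation}
Up to a permutation, $G(F)$ is a direct sum of $2\times2$ blocks $[g_{ab}]$ with $g_{22}=0$. A nonnegative block of this kind has spectral radius less than one if and only if $g_{11}+g_{12}g_{21}<1$. Here $g_{11}+g_{12}g_{21}$ is a diagonal entry of $I+\kappa^{-1}(\Lambda_1\Lambda_2+\Lambda_3)$. So, provided $G(F)\ge0$, the required inequalities are equivalent to $\rho(G(F))<1$.

The matrix $G(F)$ is a constant plus $5\ell$ terms $EFC$. We split each $C$ into its positive and negative parts, and pad with zero terms, to write
\[
G(F)=G_0+\sum_{i=1}^{N-2}\bigl(|E_i|\Omega+E_iF\bigr)C_i,\qquad C_i\ge0.
\]
The correction $\sum_i|E_i|\Omega C_i$, which has been subtracted from the constant term, is supported on the diagonals of the three nonzero blocks of \eqref{eq:G}. A large $c$ makes the off-diagonal blocks of $G_0$ nonnegative for every $\kappa$. A large $\kappa$ then makes the upper left block nonnegative. Numbers of polynomial length suffice. Moreover $|E_i|\Omega+E_iF\ge0$ on $\mathcal Q$.

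Put $C_{N-1}=0$ and let the modes act on a state $(y,z,v)$ by
\begin{align*}
\text{mode }1:&\quad (y,z,v)\mapsto(y,\ C_1y,\ 0),\\
\text{mode }i+1:&\quad (y,z,v)\mapsto(y,\ C_{i+1}y,\ v+|E_i|\Omega z+E_iu),\qquad 1\le i\le N-2,\\
\text{mode }N:&\quad (y,z,v)\mapsto(G_0y+v,\ 0,\ 0).
\end{align*}
By Lemma~\ref{lem:free} we may restrict the feedback to $u=Fz$ with $F\in\mathcal Q$. Every such feedback makes all the modes nonnegative, and one period maps $(y,z,v)$ to $(G(F)y,0,0)$. For the cyclic chain this gives $\rho(T)^N=\rho(G(F))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:etr}]
Membership in $\exists\R$ follows from Lemma~\ref{lem:M} and Proposition~\ref{prop:test}. For hardness we use the second claim of Proposition~\ref{prop:hard}. An orientation condition has the form $\lambda_1\lambda_2<\lambda_3\lambda_4$, where each $\lambda_i$ is a difference of two coordinates. With a new variable $z$ it becomes
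\[
\lambda_1\lambda_2-z<0,\qquad(-\lambda_3)\lambda_4+z<0.
\]
Let $t$ be the vector of all the variables and let $\ell$ be the number of inequalities. The points can be translated and scaled into $[0,1]^2$. Hence, if the inequalities have a real solution, they have one with $|t|\le\one$.

Take $m=1$ and $F=t^\top$, and let $\mathcal Q$ be this cube. A linear function $a^\top t$ in the $i$th diagonal position is the single term $e_iF(ae_i^\top)$. Thus Lemma~\ref{lem:realize} applies with width $\ell$.

For $d=1$, let $G(t)$ be the matrix \eqref{eq:G} just obtained, say of size $n$, and now regard the column $t$ as the gain. The modes are the pairs $(a,b)\in\{1,\dots,n\}^2$, and the chain moves from $(a,b)$ to each $(b,b')$ with probability $1/n$. Let the closed-loop scalar in mode $(a,b)$ be $nG_{ab}(t)$, which is affine in $t$. Admissibility means $G(t)\ge0$. The matrix $T$ is the composition of the maps $e_{(a,b)}\mapsto G_{ab}(t)e_b$ and $e_b\mapsto\sum_{b'}e_{(b,b')}$. Their composition in the other order is $G(t)^\top$, so $\rho(T)=\rho(G(t))$. Therefore every solution in the cube is stabilizing, and every stabilizing gain is a real solution.
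\end{proof}

For Theorem~\ref{thm:eth} each quadratic inequality must force as many discrete choices as possible. A \emph{list} is a map $\phi\colon\{0,\dots,q-1\}\to\{0,\dots,\Phi\}$, where $q\ge2$. A \emph{selector} for lists $\phi_1,\dots,\phi_h$ is a polytope with three affine functions $\alpha,\beta,\zeta$ that have the following properties.
\begin{enumerate}
\item[(a)] Every sum $\phi_1(a_1)+\dots+\phi_h(a_h)$ is the value of $\zeta$ at a point where $\beta=\alpha^2$.
\item[(b)] At any point where $\beta-\alpha^2<\epsilon\le1/2$, the value of $\zeta$ is within $2\epsilon\Phi$ of such a sum.
\end{enumerate}

\begin{lemma}\label{lem:selector}
One list has a selector whose polytope is $[0,1]^{q-1}$. Any $h$ lists have a selector in $\R^{3h}$ for which $\alpha,\beta,\zeta$ are three of the coordinates. Both can be constructed in time polynomial in $q$, $h$, and $\log\Phi$.
\end{lemma}

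\begin{proof}
For one list and $t\in[0,1]^{q-1}$ put
\[
\alpha=\sum_jt_j,\qquad\beta=\sum_j(2j-1)t_j,\qquad\zeta=\phi(0)+\sum_j\bigl(\phi(j)-\phi(j-1)\bigr)t_j.
\]
The points $(1,\dots,1,0,\dots,0)$ give (a). We have
\[
\beta-\alpha^2=\sum_jt_j(1-t_j)+2\sum_{i<j}t_j(1-t_i).
\]
Suppose that this is less than $\epsilon$, and let $t^*$ be a nearest vertex of the cube. The first sum gives $\norm{t-t^*}_1\le2\epsilon$. The second excludes $t^*_i=0$ and $t^*_j=1$ with $i<j$, since that pair would contribute at least $1/2$. This proves (b).

For $h$ lists use the coordinates $(\alpha_l,\beta_l,\zeta_l)$, $l=1,\dots,h$, and let $(\alpha,\beta,\zeta)$ be the last triple. Set $\alpha_0=\beta_0=\zeta_0=0$ and $R_l=(4q)^l$. For each $l$ we require
\[
(\alpha_{l-1},\ \alpha_l-\alpha_{l-1},\ \beta_l-\beta_{l-1},\ \zeta_l-\zeta_{l-1})
\]
to lie in the convex hull of the $2q$ points
\begin{equation}\label{eq:points}
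\bigl(w,\ R_la,\ 2R_lwa+R_l^2a^2,\ \phi_l(a)\bigr),\qquad w\in\{0,R_l/4\},\quad a\in\{0,\dots,q-1\}.
\end{equation}
These hulls lie in $\R^4$, so their inequalities can be computed in polynomial time.

Given $a_1,\dots,a_h$, take $\alpha_l=\sum_{i\le l}R_ia_i$, $\beta_l=\alpha_l^2$, and $\zeta_l=\sum_{i\le l}\phi_i(a_i)$. By induction $0\le\alpha_{l-1}\le R_l/4$. Since \eqref{eq:points} is affine in $w$ for fixed $a$, all the requirements hold. This proves (a).

Conversely, take any point of the polytope. Its $l$th requirement expresses a vector as the mean of \eqref{eq:points} for a random pair $(w_l,a_l)$. It follows that
\[
(\beta_l-\alpha_l^2)-(\beta_{l-1}-\alpha_{l-1}^2)=2R_l\Cov(w_l,a_l)+R_l^2\Var(a_l).
\]
Let $(w_l',a_l')$ be an independent copy. Because $a_l$ is an integer,
\[
|\Cov(w_l,a_l)|=\tfrac12\bigl|E[(w_l-w_l')(a_l-a_l')]\bigr|\le\frac{R_l}{8}E[(a_l-a_l')^2]=\frac{R_l}{4}\Var(a_l).
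\]
The increment above is thus at least $\frac12R_l^2\Var(a_l)\ge2\Var(a_l)\ge\Pr(a_l\ne a_l')$. If $a_l^*$ is a most likely value of $a_l$, then $\Pr(a_l\ne a_l^*)\le\Pr(a_l\ne a_l')$. Hence $\sum_l\Pr(a_l\ne a_l^*)\le\beta-\alpha^2$. Since $\zeta=\sum_lE[\phi_l(a_l)]$, property (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Fix $m$ and $N\ge64$, and put $s=\lfloor(N-2)/10\rfloor-2\ge N/20$. If $m\le5$, let $J=s$. If $m\ge6$, let $h=\lfloor m/6\rfloor$ and $J=sh^2$. In both cases $J\ge Nm^2/2420$.

Take an instance of Subset Sum with $n$ numbers, total $\Phi$, and target $Z$. Divide the numbers into $J$ groups of size at most $\lceil n/J\rceil$. The subset sums of each group, repeated if necessary, form a list of length $q=2^{\lceil n/J\rceil}$. We must decide whether one entry can be chosen from each list so that the sum is $Z$.

We distribute the lists among selectors, as specified below, and impose
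\begin{equation}\label{eq:sum}
\beta-\alpha^2-\epsilon<0\ \text{ for each selector},\qquad
\pm\Bigl(\sum\zeta-Z\Bigr)-\frac12<0,
\end{equation}
where the sum is over the selectors and $\epsilon=1/(4J\Phi)$. By (a), a solution of Subset Sum gives a solution of \eqref{eq:sum}. By (b), a solution of \eqref{eq:sum} gives a choice of entries whose sum differs from $Z$ by less than one, and so equals $Z$.

Suppose $m\le5$. We use $s$ selectors of the first kind, place all their variables in the first row of $F$, and set the other rows to zero. As in the proof of Theorem~\ref{thm:etr}, the $s+2$ inequalities \eqref{eq:sum} are given by diagonal forms of width $s+2$.

Suppose $m\ge6$. We use $sh$ selectors of the second kind, each with $h$ lists. Each occupies one column of $F$, and we index the columns by $(i,l)$ with $i\le s$ and $l\le h$. Column $(i,l)$ holds $\alpha,\beta,\zeta$ in rows $l$, $h+l$, and $2h+l$. It holds the other coordinates of its selector in rows $3h+1,\dots,6h-3$, and it is zero elsewhere. For fixed $i$, the submatrix with rows $1,\dots,h$ and columns $(i,1),\dots,(i,h)$ is diagonal, both in $F$ and in $\Omega$. Therefore \emph{one} term $EFC$ places $h$ of the values $\alpha$ on a diagonal. The same is true of $\beta$. The quantity $\sum\zeta$ is the sum of all the entries in rows $2h+1,\dots,3h$, so it also takes one term per inequality. Again \eqref{eq:sum} is given by diagonal forms of width $s+2$.

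In both cases Lemma~\ref{lem:realize} yields a system with $m$ inputs and $N$ modes. For fixed $m$ and $N$, its length and the time to construct it are $O((nq)^{c_0})$, where $c_0$ is an absolute constant. An algorithm with running time $O(L^{cNm^2})$ would therefore decide Subset Sum in time
\[
n^{O(1)}\,2^{\,2420\,c_0\max(c,\,1/N)\,n}.
\]
For small $c$ and large $N_0$ this contradicts the first claim of Proposition~\ref{prop:hard}.
\end{proof}

\section{Systems with Many Inputs}\label{sec:inputs}

We next fix the chain and let $m$ and $d$ vary. For an irreducible $P$, let $\tau$ be the largest expected time to reach one mode from another, and let
\[
\delta=\max_{a,b}\frac12\sum_i|p_{ai}-p_{bi}|.
\]
The number $\delta\in[0,1]$ measures the memory of the chain. It vanishes if and only if $r=1$.

\begin{theorem}\label{thm:dichotomy}
Fix an irreducible rational transition matrix $P$, and let $m$ and $d$ be unrestricted.
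\begin{enumerate}
\item If $\delta=0$, then stabilizability is decidable in polynomial time.
\item If $\delta>0$, then it is NP-hard to distinguish $\rho^*<1$ from $\rho^*\ge1+\eta$, where $\eta=\delta/(80(\tau+4))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:LP}. For the second, let $a,b$ attain $\delta$ and let $J=\{i:p_{ai}>p_{bi}\}$. Define
\[
\psi_i=1_J(i)-\frac12\sum_{j\in J}(p_{aj}+p_{bj})\in[-1,1].
\]
Then $\sum_ip_{ai}\psi_i=\delta/2$ and $\sum_ip_{bi}\psi_i=-\delta/2$. Put $g=(1-9\delta/20)^{-1}<2$.

Take a formula with $n$ clauses as in the third claim of Proposition~\ref{prop:hard}. The state has one coordinate called the root, and one coordinate for each clause, each literal, and each variable. We describe a column of the closed loop by the weights that its coordinate sends to the others.
\begin{itemize}
\item The root sends $g/n$ to every clause.
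\item A clause $c$ sends $\pi_{c1},\pi_{c2},\pi_{c3}$ to its three literals, where $\pi_c$ is a probability vector.
\item A positive literal sends $1$ to its variable in mode $a$, and to itself in the other modes. A negative literal does the same with $b$ in place of $a$.
\item A variable $j$ sends $1-\psi_it_j$ to the root in mode $i$, where $t_j\in[-1,1]$.
\end{itemize}
Each of the parameters $\pi_{c1}$, $\pi_{c2}$, and $t_j$ enters one column affinely. We give each its own input. By Lemma~\ref{lem:free} we can restrict them to the stated ranges and force all the other entries of the gain to vanish.

Follow a particle that starts at the root in any mode. It picks a clause uniformly, picks a literal according to $\pi_c$, waits for the mode $a$ or $b$, and returns through a variable $j$. Let $D$ be the duration of this excursion. Let $Y=g(1-\psi_it_j)\in[0,4]$ be its weight, where $i$ is the mode while the particle is at the variable. Then $E[D]\le\tau+4$. The law of $i$ is row $a$ of $P$ for a positive literal and row $b$ for a negative one. Give these literals the values $t_j$ and $-t_j$, respectively, and let $v$ be the expected value of the chosen literal. Whatever the initial mode,
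\[
E[Y]=g\Bigl(1-\frac{\delta v}{2}\Bigr).
\]
Since $v$ is affine in each $\pi_c$ and in each $t_j$, its maximum is attained at a vertex. It equals $2\mu-1$, where $\mu$ is the largest fraction of clauses that an assignment satisfies.

For $\gamma\ge1$ apply the second claim of Lemma~\ref{lem:M} to $T/\gamma$, with the $N$ copies of the root as the second block. The first block has spectral radius less than one, because $P$ is irreducible and every wait ends. The matrix in that claim sums the weights of the first returns to the root. Its column sums are the values of $E[\gamma^{-D}Y]$ for the $N$ initial modes. Hence $\rho(T)<\gamma$ if all these values are less than one, and $\rho(T)\ge\gamma$ if all are at least one.

If the formula is satisfiable, some gain has $v=1$ and $E[Y]<1$, so $\rho^*<1$. If $\mu\le9/10$, every admissible gain has $v\le4/5$ and $E[Y]\ge1+\delta/20$. With $\gamma=1+\eta$ we have $1-\gamma^{-D}\le\eta D$, and so
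\[
E[\gamma^{-D}Y]\ge E[Y]-4\eta E[D]\ge1.
\]
Thus $\rho^*\ge1+\eta$.
\end{proof}

The next example shows that the gap has the right order for weak memory.

\begin{example}
Let $N=2$ and $p_{11}=p_{22}=(1+\delta)/2$, where $\delta\in(0,1/2]$ is rational. Then $\tau\le4$, so it is NP-hard to distinguish $\rho^*<1$ from $\rho^*\ge1+\delta/640$. Let $T_0(F)$ be the matrix obtained by replacing the chain with fair coin tosses. On $\mathcal K$ we have $(1-\delta)T_0(F)\le T(F)\le(1+\delta)T_0(F)$. Proposition~\ref{prop:LP} tests whether $\rho(T_0(F))<1/(1-\delta)$ for some admissible $F$, and this test distinguishes $\rho^*<1$ from $\rho^*\ge(1+\delta)/(1-\delta)$. Ignoring the memory therefore costs a factor $1+O(\delta)$. No polynomial-time method improves this order unless $\mathrm P=\mathrm{NP}$.
\end{example}

\section{Higher Moments}\label{sec:moments}

The stability test of \cite{OM} extends to higher moments through Kronecker powers. Theorem~\ref{thm:main} has no such extension unless $\mathrm P=\mathrm{NP}$.

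\begin{theorem}\label{thm:moments}
Fix an integer $p\ge2$. It is NP-hard to decide whether some admissible gain makes the closed loop $p$th mean stable, even for one input and four i.i.d.\ equiprobable modes.
\end{theorem}

\begin{proof}
Given a graph on $\{1,\dots,n\}$ and an integer $s\ge0$, it is NP-hard to decide whether some cut leaves at most $s$ edges uncut \cite{GJS}. The least number of uncut edges is the minimum over $[0,1]^n$ of the multi-affine function
\[
Q(f)=\sum_{\{i,j\}\text{ an edge}}\bigl(f_if_j+(1-f_i)(1-f_j)\bigr).
\]

Name the modes $\mathsf s,\mathsf a,\mathsf b,\mathsf r$. For each edge with $i<j$, form the word $\mathsf s^{i-1}\mathsf a\,\mathsf s^{j-1}\mathsf a\,\mathsf s^{2n-i-j}$ and the same word with $\mathsf b$ in place of $\mathsf a$. Words are read in the order of time. Let $\mathcal L$ be the set of these words, all of length $2n$.

The state is $(y,z)$, where $z\in\R^n$ and $y$ is indexed by the prefixes of the words in $\mathcal L$. A mode $\sigma\ne\mathsf r$ moves the entry $y_\omega$ to the position $\omega\sigma$ if that is a prefix, and erases it otherwise. The mode $\mathsf s$ shifts $z$ cyclically, taking $e_j$ to $e_{j+1}$. The modes $\mathsf a$ and $\mathsf b$ replace $z$ by $ue_1$ and $(\one^\top z-u)e_1$, respectively. The mode $\mathsf r$ resets the state to
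\[
g\Bigl(\sum_{\omega\in\mathcal L}y_\omega+\epsilon\one^\top z\Bigr)(e_\emptyset,e_1),
\]
where $g$ and $\epsilon$ are chosen below. The admissible feedback laws are exactly $u=f^\top z$ with $f\in[0,1]^n$.

The word $\omega$ between two resets has probability $4^{-|\omega|-1}$. From one reset to the next, the state is multiplied by $g(1_{\mathcal L}(\omega)+\epsilon Q_\omega)$, where $Q_\omega\in[0,1]$ and $\sum_{\omega\in\mathcal L}Q_\omega=Q(f)$. These factors are i.i.d. For $0<\epsilon\le1$ their $p$th moment is
\[
\Gamma=g^p4^{-2n-1}\bigl(|\mathcal L|+p\epsilon Q(f)+R\bigr),\qquad
0\le R\le\epsilon^2\bigl(2^p|\mathcal L|+4^{2n+1}\bigr).
\]
The modes other than $\mathsf r$ do not increase the $1$-norm, and the mean time between resets is four. Hence $\sum_kE[\norm{x(k)}_1^p]$ is finite for all initial conditions if and only if $\Gamma<1$. For i.i.d.\ matrices the expected $p$th power of the norm of a product is submultiplicative, so this summability is equivalent to $p$th mean stability.

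Take $\epsilon=(2^p|\mathcal L|+4^{2n+1})^{-1}$, so that $R\le p\epsilon/2$. By bisection find a positive rational $g$ of polynomial length with
\[
p\epsilon(s+\tfrac12)<4^{2n+1}g^{-p}-|\mathcal L|<p\epsilon(s+1).
\]
Since $\min Q$ is an integer, $\Gamma<1$ for some admissible gain if and only if $\min Q\le s$.
\end{proof}

\section{Conclusion}

We studied the design of one static gain that makes a Markovian switched system positive and first mean stable. First we reduced the search to at most $2m(r+1)$ parameters and obtained an exact algorithm, which runs in polynomial time for fixed $r$ and $m$. Then we showed that, under ETH, its exponent has the optimal order for large $r$. Finally we showed that the problem is NP-hard for many inputs and any fixed irreducible chain with memory, and for every higher integer moment. The algorithm relies on real algebraic geometry, and we make no claim about its speed in practice. The corresponding classification for mean square design without positivity is not settled here.

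\begin{thebibliography}{99}\small

\bibitem{OM} M.~Ogura and C.~F. Martin, ``On the mean stability of a class of switched linear systems,'' arXiv:1409.6032, 2014.

\bibitem{ART} M.~Ait Rami and F.~Tadeo, ``Controller synthesis for positive linear systems with bounded controls,'' \emph{IEEE Trans. Circuits Syst. II}, vol.~54, 2007.

\bibitem{BC} P.~Bolzern and P.~Colaneri, ``Positive Markov jump linear systems,'' \emph{Found. Trends Syst. Control}, vol.~2, 2015.

\bibitem{ZHZ} J.~Zhang, Z.~Han, and F.~Zhu, ``Stochastic stability and stabilization of positive systems with Markovian jump parameters,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~12, 2014.

\bibitem{dVGG} J.~B.~R. do Val, J.~C. Geromel, and A.~P.~C. Gon\c{c}alves, ``The $H_2$-control for jump linear systems: cluster observations of the Markov state,'' \emph{Automatica}, vol.~38, 2002.

\bibitem{DH} M.~Dolgov and U.~D. Hanebeck, ``Infinite-horizon linear optimal control of Markov jump systems without mode observation via state feedback,'' arXiv:1507.00304, 2015.

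\bibitem{OM2} M.~Ogura and C.~F. Martin, ``Stability analysis of positive semi-Markovian jump linear systems with state resets,'' \emph{SIAM J. Control Optim.}, vol.~52, 2014.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.

\bibitem{Lof} J.~L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886, 2026.

\bibitem{Lit} M.~L. Littman, ``Memoryless policies: theoretical limitations and practical results,'' in \emph{From Animals to Animats 3}, MIT Press, 1994.

\bibitem{VLB} N.~Vlassis, M.~L. Littman, and D.~Barber, ``On the computational complexity of stochastic controller optimization in POMDPs,'' \emph{ACM Trans. Comput. Theory}, vol.~4, 2012.

\bibitem{JKPW} S.~Junges, J.-P. Katoen, G.~A. P\'erez, and T.~Winkler, ``The complexity of reachability in parametric Markov decision processes,'' \emph{J. Comput. Syst. Sci.}, vol.~119, 2021.

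\bibitem{MR} G.~Mont\'ufar and J.~Rauh, ``Geometry of policy improvement,'' in \emph{Geometric Science of Information}, Springer, 2017.

\bibitem{OR} S.~Onn and U.~G. Rothblum, ``Convex combinatorial optimization,'' \emph{Discrete Comput. Geom.}, vol.~32, 2004.

\bibitem{PV} P.~M. Pardalos and S.~A. Vavasis, ``Quadratic programming with one negative eigenvalue is NP-hard,'' \emph{J. Global Optim.}, vol.~1, 1991.

\bibitem{Mat} T.~Matsui, ``NP-hardness of linear multiplicative programming and related problems,'' \emph{J. Global Optim.}, vol.~9, 1996.

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010.

\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Academic Press, 1979.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy, ``On the combinatorial and algebraic complexity of quantifier elimination,'' \emph{J. ACM}, vol.~43, 1996.

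\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.

\bibitem{Mnev} N.~E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, Springer, 1988.

\bibitem{Matousek} J.~Matou\v{s}ek, ``Intersection graphs of segments and $\exists\R$,'' arXiv:1406.2636, 2014.

\bibitem{Has} J.~H\aa stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol.~48, 2001.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.

\end{thebibliography}

\end{document}
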